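# Safe Counterfactual Learning to Rank from Adversarial, Relevance-Driven Clicks

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual learning to rank (CLTR) can degrade a ranker when its click model is wrong. Proximal ranking policy optimization (PRPO) limits this damage without modeling users, but it limits improvement in the same way. We show that the tradeoff can be avoided when users respond to documents only through their relevance and the production ranker is better than random. The response may otherwise be arbitrary: inverted, non-monotone, dependent on the whole list, or adapted to the past.

Our first method assumes a finite relevance class containing the truth, a known query distribution, and a known logging policy. With probability $1-\delta$, it never outputs a policy worse than production in true relevance. For stationary users, it certifies improvements after the optimal number of sessions as $\delta\to0$, including the leading constant. We characterize the classes for which every informative stationary user leads to an optimal ranker.

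Our second method assumes a linear relevance score, $m$ Gaussian features, and Plackett–Luce logging. It is also safe, and it runs in polynomial time. For every stationary user whose clicks carry information $I>0$ about relevance, its regret after $N$ sessions is $O(m/(NI))$, plus a dimension-free confidence term, once $N$ exceeds a user-dependent multiple of $m$. This rate cannot be improved in general, even if the user is known.

## 1 Introduction

CLTR trains rankers on logged clicks instead of relevance labels. Standard estimators assume a model of how clicks arise and then invert it [Joachims et al., 2017; Vardasbi et al., 2020; Oosterhuis, 2023]. If that model is wrong, more data can produce a worse ranker.

**Safe counterfactual learning to rank.** Gupta et al. [2023] penalize changes in exposure, which gives a safety guarantee under a position bias model. Gupta et al. [2024] extend this guarantee to trust bias. They then test it on an adversarial user, whose click probabilities are the complements of the assumed ones, and performance collapses. Their remedy is PRPO, which clips the reward for moving away from the production ranker.

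**Limitations of clipping.** With fixed clipping ranges, Gupta et al. [2024] report adversarial losses of up to 10–20%, and the same ranges restrict the gain from honest clicks. If the range widens with the data, the unprotected objective returns in the limit. Neither choice gives both safety and convergence.

Yet the adversarial user reveals as much about relevance as the honest one. Inverting the clicks changes their meaning but preserves their information. More generally, a user who sees only relevance cannot treat two equally relevant lists differently. Clicks can therefore show which documents *differ* in relevance, whatever the user intends. The production ranker can then supply the *order*.

**Main contributions.** We turn this observation into two methods. Both are safe for all relevance-driven users (Assumption 3.1), and neither is allowed any loss of utility on its success event.

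The first, *tie refutation*, applies to any finite relevance class when the distribution of displayed lists is known (Section 4). We determine its exact asymptotic certification time and show that no safe method is faster. We give a necessary and sufficient condition for learning from every informative stationary user. If production orders the relevance grades correctly on average and the logs have enough coverage, the method reaches the optimal ranking under both click models of Gupta et al. [2024].

The second, *anchored Stein ranking*, applies to linear relevance scores and Gaussian features (Section 5). It needs one impression per query, no bound on the number of grades, and only a positive correlation between production scores and relevance. Here a stationary user has two options: make the clicks independent of relevance, or teach the learner the optimal ranking.

## 2 Related Work

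**Learning under uncertain user behavior.** FairPairs [Radlinski and Joachims, 2006] and TopRank [Lattimore et al., 2018] avoid a parametric click model, but require better documents to attract more clicks. Kiyohara et al. [2023] and Iguchi and Kishimoto [2026] allow diverse browsing patterns. Their target is the observed reward, whereas ours is hidden relevance.

**Safe policy learning.** Thomas et al. [2015] and Jagerman et al. [2020] use confidence bounds to decide when to replace a baseline. Petrik et al. [2016] compare with the baseline under every model in a confidence set. We use their form of comparison, with a set that is valid without knowing what clicks mean.

**Interaction-grounded learning.** The closest formulation is that of Xie et al. [2021]. Their feedback depends only on a hidden binary reward, and knowledge about a baseline policy resolves its sign. Both ideas are central here. Maghakian et al. [2023] and Zhang et al. [2024] allow context-dependent feedback, for two or three reward states and under further identifying assumptions. Those works permit noisy latent rewards, while we assume that relevance is a function in a known class. We add graded and continuous relevance, feedback on whole lists, safety against adaptive users, and matching lower bounds.

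**Statistical tools.** Our bets are the conditional independence e-values of Grünwald et al. [2024], who identify conditional mutual information as their growth rate. They belong to the model-X framework of Candès et al. [2018]. Our bounded variant follows the idea of robust Hellinger tests [Baraud, 2011]. Our learnability condition is a form of common information [Gács and Körner, 1973; Witsenhausen, 1975].

Section 5 builds on average derivative estimation [Stoker, 1986] and its iterative refinement [Hristache et al., 2001]. Without a warm start, some single-index models force statistical-query and low-degree algorithms to use arbitrarily high powers of the dimension [Damian et al., 2024]. Correlated hints [Bogdanov and Qiao, 2009] and shifted inputs [Cornacchia et al., 2025] are known to remove related barriers. The production ranker plays this role for us.

## 3 Background

### 3.1 Learning to rank

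A query $q$ has a candidate set $D_q$, and a policy $\pi$ displays a ranking $y$ of $K$ distinct candidates. A *grading* $f$ gives each query-document pair a grade in $\{1,\dots,G\}$. Grade $g$ has relevance $R(g)\in[0,1]$, increasing in $g$. For metric weights $\omega_k\in[0,1]$, the utility is

$$U_f(\pi)=\mathbb E_q\,\mathbb E_{y\sim\pi(\cdot\mid q)}\sum_{k=1}^K\omega_kR(f(q,y_k)).$$

The regret of $\pi$ under $f$ is $\max_{\pi'}U_f(\pi')-U_f(\pi)$. Unless specified otherwise, regret refers to the true grading $f^*$.

Until Section 5, the query set is finite and $f^*$ belongs to a known finite class $\mathcal F$. The logged lists $x_t=(q_t,y_t)$ are drawn independently of the past from the known distribution $P(x)=P(q)\pi_0(y\mid q)$, where $\pi_0$ is the production policy. The *pattern* of a list is

$$f(x)=(f(q,y_1),\dots,f(q,y_K)).$$

### 3.2 Assumptions about user click behavior

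**Assumption 3.1 (Relevance-driven users).** Given the past and $x_t$, the click vector $c_t\in\{0,1\}^K$ has distribution $W_t(\cdot\mid f^*(x_t))$. The kernel $W_t$ is unknown. It may depend on $f^*$, on the learning algorithm, and on all earlier sessions.

This includes position bias, trust bias and cascade models whose parameters depend on grade and position. It also includes their mixtures and the adversarial model

$$P(c_k=1\mid x)=1-\big(\alpha_kR(f^*(q,y_k))+\beta_k\big)\tag{1}$$

of Gupta et al. [2024]. A user is *stationary* if $W_t=W^*$ for all $t$. A stationary user is *informative* if $c$ and $x$ are not independent.

### 3.3 Safety in counterfactual learning to rank

Throughout, $0<\delta\le1/2$. A learner is *$\delta$-safe* if, for every admissible truth and user, with probability at least $1-\delta$ every policy $\pi$ that it outputs satisfies $U_{f^*}(\pi)\ge U_{f^*}(\pi_0)$.

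Some restriction on users is necessary. If clicks could depend on $x$ arbitrarily, every distribution of logs would be compatible with every grading, and data could exclude none.

Some information about order is also necessary. Suppose that $R(G+1-g)=1-R(g)$ and that $\mathcal F$ contains both $f^*$ and $G+1-f^*$. Relabeling the user's kernel makes the two gradings produce identical logs. Every gain under one is a loss under the other, so a $\delta$-safe learner gains with probability at most $\delta$.

We encode trust in production through the choice of $\mathcal F$. The following example is used only in Corollary 4.5.

**Assumption 3.2 (Production orders the grades on average).** Let $\omega_0(d\mid q)$ be the expected metric weight of $d$ under $\pi_0$, counting zero when it is not displayed. For every $f\in\mathcal F$, all grades occur, and

$$\bar\omega_g(f)=\frac{\mathbb E_q\sum_d\mathbf 1[f(q,d)=g]\,\omega_0(d\mid q)}{\mathbb E_q\sum_d\mathbf 1[f(q,d)=g]}$$

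is strictly increasing in $g$.

Production may still be worse than random on many individual queries.

## 4 Extending Safety to Relevance-Driven Users

### 4.1 Method: Tie refutation

A grading $f$ claims that users cannot distinguish lists with the same $f$-pattern. We bet against this claim. Given another grading $f'$ and a kernel $W$, define

$$e_{f,f',W}(x,c)=\frac{W(c\mid f'(x))}{\mathbb E_{x'\sim P}[\,W(c\mid f'(x'))\mid f(x')=f(x)\,]},\qquad \tfrac00:=1.\tag{2}$$

For a prior $\nu$ on kernels, the accumulated evidence against $f$ is

$$M_N(f)=\frac1{|\mathcal F|}\sum_{f'\in\mathcal F}\int\prod_{t=1}^Ne_{f,f',W}(x_t,c_t)\,d\nu(W).$$

The *survivors* are $\mathcal F_N=\{f:M_t(f)<1/\delta\text{ for all }t\le N\}$. A policy is *certified* if $U_f(\pi)\ge U_f(\pi_0)$ for every survivor. The method outputs a certified policy that minimizes the largest regret over survivors. If none survive, it outputs $\pi_0$.

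**Theorem 4.1.** *Under Assumption 3.1, for any prior $\nu$, with probability at least $1-\delta$ we have $f^*\in\mathcal F_N$ for all $N$. Hence tie refutation is $\delta$-safe.*

*Proof.* See Appendix A.1. ∎

Click models enter only through $\nu$, so they affect speed but not safety. From now on, $\nu$ is an equal mixture of two priors. One is uniform over all kernels. The other makes clicks independent across positions, with a uniform click probability for each position and grade.

For a stationary user, define

$$B_N=\{W:W\ge e^{-1/N}W^*\},\qquad \ell_N=-\log\nu(B_N),\qquad \varepsilon_N=\frac{3\log(|\mathcal F|/\delta)+\ell_N+1}{N}.$$

The variation in click behavior that $f$ leaves unexplained is

$$H_f=\sum_c\mathbb E\,\operatorname{Var}\Big(\sqrt{W^*(c\mid f^*(x))}\;\Big|\;f(x)\Big).$$

**Theorem 4.2.** *For every stationary user and every $N$, with probability at least $1-\delta$ all survivors satisfy $H_f\le\varepsilon_N$. Moreover, $\ell_N\le\log2+(2G)^K\log(N+1)$. If clicks are independent across positions and each depends only on its own position and grade, then $\ell_N\le\log2+KG\log(NK+1)$.*

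*Proof.* See Appendix A.2. ∎

### 4.2 Optimality and conditions for convergence

Fix $f^*$ and a stationary user. Let $I_f=I(c;x\mid f(x))$ denote conditional mutual information. For a policy $\pi$ that is worse than production under at least one grading, set

$$I(\pi)=\min\{I_f:f\in\mathcal F,\ U_f(\pi)<U_f(\pi_0)\}.$$

Call a certification rule *valid* if, for every truth in $\mathcal F$ and every stationary user, it certifies a policy worse than production with probability at most $\delta$.

**Theorem 4.3.** *Suppose that $I(\pi)>0$. Fix $\eta\in(0,1)$ and let $\delta\to0$.*

1. *Tie refutation certifies $\pi$ within $(1+\eta)\log(1/\delta)/I(\pi)$ sessions with probability tending to one.*
2. *Any valid rule certifies $\pi$ within $(1-\eta)\log(1/\delta)/I(\pi)$ sessions with probability tending to zero.*

*If $I(\pi)=0$, a valid rule ever certifies $\pi$ with probability at most $\delta$.*

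*Proof.* See Appendix A.3. ∎

Thus protection against adaptive users costs nothing at leading order. Also, $I(\pi)$ is unchanged when click vectors are relabeled. Flipping every click has no effect on the optimal certification time.

We next consider the worst user. Let $J=\sum_c\operatorname{Var}\sqrt{W^*(c\mid f^*(x))}$, which is positive exactly for informative users. When $f^*(x)$ is nonconstant, its maximal correlation $\rho_f$ with $f(x)$ is given by

$$\rho_f^2=\max_h\frac{\operatorname{Var}\mathbb E[h(f^*(x))\mid f(x)]}{\operatorname{Var}h(f^*(x))}.$$

**Theorem 4.4.** *(a) Every stationary user satisfies $H_f\ge(1-\rho_f^2)J$. For each $f$, some informative user satisfies $I_f\le8(1-\rho_f^2)J$.*

*(b) The following are equivalent.*

1. *For every $\delta$, some $\delta$-safe learner has regret tending to zero with probability at least $1-\delta$, for every $f^*\in\mathcal F$ and every informative stationary user.*
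2. *For every set $E$ of lists with $0<P(E)<1$, the gradings $f\in\mathcal F$ whose pattern almost surely determines whether $x\in E$ have a common optimal policy.*

*When these conditions hold, tie refutation is such a learner.*

*Proof.* See Appendix A.4. ∎

Rich classes can fail this condition, because a user may treat two grades identically. Users who distinguish all patterns permit convergence even for unrestricted gradings.

**Corollary 4.5.** *Let Assumption 3.2 hold, and set $\Delta=\min_g(\bar\omega_{g+1}(f^*)-\bar\omega_g(f^*))$. Suppose that, for positive constants $p,\zeta,s,b,\gamma$:*

1. *Given its query, every candidate is displayed with probability at least $p$.*
2. *On a set of queries of probability $\zeta$, every true grade has at least $\max(K,s|D_q|)$ candidates, and $\pi_0(y\mid q)\ge b|D_q|^{-K}$ for all $y$.*
3. *The user is stationary, and $\sum_c(\sqrt{W^*(c\mid r)}-\sqrt{W^*(c\mid r')})^2\ge\gamma$ for all patterns $r\ne r'$.*

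*If $4\varepsilon_N/\gamma<\zeta\min\{b(s/K)^K,\;p\Delta/4\}$, then with probability at least $1-2\delta$ the regret of tie refutation is at most $8K\varepsilon_N/(p\gamma)$.*

*Proof.* See Appendix A.5. ∎

Under Plackett–Luce logging, conditions 1 and 2 hold for some constants as soon as one query has $K$ documents of each grade. In the simulations of Gupta et al. [2024], relevance increases in steps of $1/4$ and $\alpha_k\ge0.35$. Condition 3 then holds with $\gamma=(0.35/4)^2$, for both the trust bias model and Eq. (1). The same learner therefore converges under both, without being told which one generated the clicks.

### 4.3 Users who are only approximately relevance-driven

Real clicks also depend on features such as snippets, and some target particular documents. We can tolerate a known amount of such behavior. Write $A$ and $B$ for the numerator and denominator of Eq. (2), and set

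$$\phi(x,c)=\frac{A-B}{A+B},\qquad \tilde\phi(x,c)=\phi(x,c)-\mathbb E[\phi(x',c)\mid f(x')=f(x)],$$

with $\phi=0$ when $A=B=0$.

**Theorem 4.6.** *Let $\kappa\in[0,1]$. Suppose that, in every session and for every list $x$, the conditional click distribution is within total variation distance $\kappa$ of $W_t(\cdot\mid f^*(x))$. Replace Eq. (2) by $1+(\tilde\phi-4\kappa)/16$. Then the conclusion of Theorem 4.1 holds. If $W_t=W^*$ for all $t$, Theorem 4.2 and Corollary 4.5 hold with $64(\varepsilon_N+\kappa)$ in place of $\varepsilon_N$.*

*Proof.* See Appendix A.6. ∎

## 5 Method: Anchored Stein Ranking

Tie refutation enumerates $\mathcal F$. We now give an efficient method for a continuous class.

**Setting.** Each session has $n\ge K$ fresh candidates with independent $\mathcal N(0,I_m)$ features. Relevance is a nondecreasing $[0,1]$-valued function $R$ of the score along an unknown unit vector $\theta^*$. The weights $\omega_k$ are nonincreasing. Production is a Plackett–Luce policy with logits $\lambda\langle X_i,\theta_0\rangle$, where $\lambda\ge0$ and the unit vector $\theta_0$ are known. We assume only that it points in a useful direction:

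$$\rho:=\langle\theta_0,\theta^*\rangle>0.$$

The value of $\rho$ is unknown. Let $X$ have the displayed documents as its first $K$ rows, followed by the others in random order. Clicks follow an arbitrary, possibly adaptive, measurable kernel $W_t(\cdot\mid Z)$, where $Z=(\langle X_k,\theta^*\rangle)_{k\le K}$.

**A statistic that users cannot rotate.** For $z\in\mathbb R^n$, let

$$h(z)=\prod_{k=1}^K\frac{e^{\lambda z_k}}{\sum_{i=k}^ne^{\lambda z_i}},\qquad \xi_k=X_k-\theta_0\,(\partial_k\log h)(X\theta_0).$$

Take a unit vector $v$, called the *anchor*, and put $S=(\langle X_k,v\rangle)_{k\le K}$. For a compactly supported $C^2$ field $\psi:\{0,1\}^K\times\mathbb R^K\to\mathbb R^K$, define

$$T(\psi,v)=\sum_{k=1}^K\psi_k(c,S)\,\xi_k-\big(\operatorname{div}\psi(c,S)\big)\,v.\tag{3}$$

The divergence is taken in $S$. The mean of $T$ is always a multiple of $\theta^*$ (Lemma B.1). The user controls only its sign and length.

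**Choosing the field.** Fix a sequence $\psi^1,\psi^2,\dots$ that approximates every smooth compactly supported field in the $C^1$ norm. Rational polynomials multiplied by piecewise polynomial cutoffs suffice, listed so that $\psi^j$ can be evaluated in time polynomial in $j$ and $K$. Let $L_j$ bound $\|\psi^j\|$ and $|\operatorname{div}\psi^j|$. Set $\sigma_j=C_0L_j(\sqrt n+\lambda K^2)$, where $C_0$ is the absolute constant in Lemma B.2.

One *stage* takes an anchor $v$ and $N'$ new sessions:

1. For each $j\le N'$, compute the average $\bar T_j$ of $T(\psi^j,v)$ and the radius
$$r_j=\sqrt{\frac{2m+4(1+\sigma_j^2)\log(24j^2/\delta)}{N'}}.$$
2. Among indices with $\bar T_j\ne0$ and $\sum_t\|\psi^j(c_t,S_t)\|^2\le N'$, minimize $r_j/\|\bar T_j\|$.
3. Return the direction $\pm\bar T_j/\|\bar T_j\|$, signed to have nonnegative inner product with $\theta_0$, and the angle $a=\arcsin\min(1,r_j/\|\bar T_j\|)$. If no index qualifies, return $\theta_0$ and $a=\pi/2$.

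**The algorithm.** Given an even number $N$ of sessions, run one stage on the first half with anchor $\theta_0$. Use its direction as the anchor for the second half, obtaining $(\tilde\theta,a)$. Set

$$\hat\theta=\begin{cases}\tilde\theta&\text{if }2a\le\angle(\tilde\theta,\theta_0)\le\pi/2-a,\\ \theta_0&\text{otherwise,}\end{cases}$$

and sort documents by $\hat\theta$. The running time is polynomial in $N$, $n$ and $m$.

**Theorem 5.1.** *In the setting of this section:*

1. *For every user, including adaptive ones, with probability at least $1-\delta$ the output is at least as good as production, simultaneously for all admissible $R$ and $\omega$.*
2. *For every stationary user with $I=I(c;Z)>0$, there is a constant $C=C(W^*,\rho,\lambda,n,K)$, independent of $m$, with the following property. If $N\ge C(m+\log(1/\delta))$, then with probability at least $1-2\delta$,*
$$1-\langle\hat\theta,\theta^*\rangle\le\frac{576\,\big(m+C\log(1/\delta)\big)}{N\,I}.$$
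*The regret is at most $n^2(1-\langle\hat\theta,\theta^*\rangle)$.*

*Proof.* See Appendix B.2. ∎

For example, the theorem covers a user who clicks exactly when the number of relevant documents displayed is odd. The next result shows that the term $m/(NI)$ is necessary.

**Theorem 5.2.** *Let $m\ge3$ and $0<\tau\le1/4$. Suppose that the user clicks the first document with probability $1/2+\tau\sin Z_1$ and clicks nothing else. For every unit-vector estimator, even one that knows this user, some $\theta^*$ with $\rho=1/2$ satisfies*

$$\mathbb E[1-\langle\hat\theta,\theta^*\rangle]\ge c_0\min\{1,\;m/(NI)\},$$

*where $c_0>0$ is an absolute constant.*

*Proof.* See Appendix B.3. ∎

## 6 Conclusion

Adversarial clicks need not force a choice between safety and learning. When users respond only to relevance, their clicks can refute false ties between documents, and a weak production ranker can order the resulting classes. This gives safety without a model of the response, an exact asymptotic certification time, and an efficient method for linear relevance with Gaussian features.

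The guarantees have limits. They require a correct relevance class and a known distribution of displayed lists. Convergence is proved for stationary users, up to the contamination of Theorem 4.6. The initial sample requirement is exponential in $K$ in Corollary 4.5, and it can be arbitrarily large across users in Theorem 5.1. We have not evaluated the methods empirically. An efficient method for general feature distributions remains open.

## A Appendix: Proofs for Tie Refutation

Write $r=f^*(x)$ and $r_t=f^*(x_t)$.

### A.1 Proof of Theorem 4.1

For each fixed $c$, Eq. (2) has conditional mean one given $f(x)$. Under Assumption 3.1, $c_t$ and $x_t$ are independent given $r_t$ and the past. Hence each factor $e_{f^*,f',W}(x_t,c_t)$ has conditional mean one given the past.

It follows that $M_N(f^*)$ is a nonnegative martingale starting at one. By Ville's inequality, it ever reaches $1/\delta$ with probability at most $\delta$. While $f^*$ survives, every certified policy is at least as good as $\pi_0$. ∎

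### A.2 Proof of Theorem 4.2

Keep only $f'=f^*$ and $W\in B_N$ in $M_N(f)$. The product of the numerators is at least $e^{-1}\prod_tW^*(c_t\mid r_t)$. Let $\bar W(c\mid f(x))$ be the denominator of Eq. (2), averaged over $\nu$ conditioned on $B_N$. This is a nonrandom kernel. Since $(b_1,\dots,b_N)\mapsto\prod_tb_t^{-1}$ is convex on the positive orthant, Jensen's inequality gives

$$M_N(f)\ge\frac{e^{-\ell_N-1}}{|\mathcal F|}\prod_{t=1}^N\frac{W^*(c_t\mid r_t)}{\bar W(c_t\mid f(x_t))}.\tag{4}$$

Conditional expectation minimizes squared error, so

$$\mathbb E\sqrt{\bar W/W^*}=1-\tfrac12\sum_c\mathbb E\big(\sqrt{W^*}-\sqrt{\bar W}\big)^2\le1-H_f/2.$$

Apply Markov's inequality to the inverse square root of the product in Eq. (4):

$$\Pr(M_N(f)<1/\delta)\le\exp\Big(\tfrac12\big[\log(|\mathcal F|/\delta)+\ell_N+1-NH_f\big]\Big).$$

If $H_f>\varepsilon_N$, this is at most $\delta/|\mathcal F|$. A union bound proves the first claim.

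The set $B_N$ is a copy of the polytope of all kernels, scaled by $1-e^{-1/N}\ge1/(N+1)$. That polytope has dimension at most $(2G)^K$, which gives the first bound on $\ell_N$.

For independent clicks, it suffices that each click probability and its complement be at least $e^{-1/(NK)}$ times their true values. This leaves an interval of length at least $1/(NK+1)$ for each of the $KG$ parameters. ∎

### A.3 Proof of Theorem 4.3

Let $W_f(c\mid f(x))=\mathbb E[W^*(c\mid r)\mid f(x)]$ and

$$\Lambda_N=\sum_{t\le N}\log\frac{W^*(c_t\mid r_t)}{W_f(c_t\mid f(x_t))}.$$

By the strong law of large numbers, $\Lambda_N/N\to I_f$.

Every $W\in B_N$ satisfies $W\le W^*+1/N$, because its rows sum to one. Thus $\bar W\le W_f+1/N$. The observed entries of $W_f$ are almost surely positive, and there are finitely many possible entries. Eq. (4) therefore gives

$$\log M_N(f)\ge\Lambda_N-O(\log N).\tag{5}$$

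Applying this to the finitely many $f$ with $U_f(\pi)<U_f(\pi_0)$ proves part 1.

For part 2, choose $f$ attaining $I(\pi)$. The grading $f$ with the stationary user $W_f$ is admissible, and $\pi$ is worse than production there. Let $\mathcal A$ be the event that the rule certifies $\pi$ by $N=\lfloor(1-\eta)\log(1/\delta)/I_f\rfloor$. It has probability at most $\delta$ under $(f,W_f)$. Changing measure,

$$\Pr(\mathcal A)\le\Pr\big(\Lambda_N>(1-\eta/2)\log(1/\delta)\big)+\delta^{\eta/2}\longrightarrow0.$$

If $I_f=0$, the two distributions of logs coincide, which proves the last claim. ∎

### A.4 Proof of Theorem 4.4

(a) Apply the definition of $\rho_f$ to $\sqrt{W^*(c\mid\cdot)}$, use the law of total variance, and sum over $c$. This gives $H_f\ge(1-\rho_f^2)J$.

Next, let $h$ attain $\rho_f$, with mean zero and variance one. Let the user click the first document with probability $1/2+\tau h(r)$ and nothing else, where $\tau>0$ and $|\tau h|\le1/4$. For Bernoulli parameters $u,u'\in[1/4,3/4]$,

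$$\operatorname{KL}(u\,\|\,u')\le\tfrac{16}{3}(u-u')^2.\tag{6}$$

Hence $I_f\le\frac{16}3\tau^2(1-\rho_f^2)$. The square root has derivative at least $1/\sqrt3$ on this interval, so $J\ge\frac23\tau^2$. The claim follows.

(b) Suppose condition 2 holds, and take an informative user. Choose $c$ for which $W^*(c\mid r)$ is nonconstant, and let $E$ be the set of lists on which it exceeds its mean. Then $0<P(E)<1$.

By Eq. (5), almost surely every $f$ with $I_f>0$ is eventually removed. For each remaining $f$, the value $W^*(c\mid r)$ is almost surely a function of $f(x)$, so its pattern determines $E$. The survivors thus have a common optimal policy. That policy is certified and has zero regret under all survivors. On the event of Theorem 4.1, the output therefore eventually has zero regret.

Conversely, fix $E$ and consider the user who clicks the first document exactly when $x\in E$. This user is admissible and informative for every $f$ that determines $E$, and all these gradings give the same distribution of logs. Take $\delta<1/|\mathcal F|$ in condition 1. With positive probability, the regret tends to zero under all of them simultaneously. The policy space is compact, and any limit point of the outputs is a common optimal policy. ∎

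### A.5 Proof of Corollary 4.5

Work on the events of Theorems 4.1 and 4.2, and fix a survivor $f$. Put $\epsilon=4\varepsilon_N/\gamma$.

*The survivor nearly determines the true pattern.* Let $\Phi(f(x))$ be the pattern $r'$ whose vector $\sqrt{W^*(\cdot\mid r')}$ is closest to $\mathbb E[\sqrt{W^*(\cdot\mid r)}\mid f(x)]$. Call a list *bad* if $r\ne\Phi(f(x))$. On a bad list, the true vector is at distance at least $\sqrt\gamma/2$ from this conditional mean. Hence $P(\text{bad})\le4H_f/\gamma\le\epsilon$.

*The map $\Phi$ only relabels grades.* Draw a query from the set in condition 2. Choose uniformly $K$ of its documents from each true grade, and call these $GK$ documents a *kit*. A fixed ranking lies in the kit with probability at most $(K/(s|D_q|))^K$. The expected number of bad rankings in the kit is therefore at most

$$\frac{(K/s)^K}{b\,\zeta}\,\epsilon<1.$$

Fix a kit with no bad ranking. If two of its documents have the same $f$-grade, display one first and exchange the two. The $f$-pattern is unchanged, so the true pattern is unchanged, and their true grades agree.

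All $G$ true grades occur in the kit and $f$ has only $G$ values. Thus $f=\sigma\circ f^*$ on the kit for a permutation $\sigma$. Every pattern can be displayed from the kit, so $\Phi$ applies $\sigma^{-1}$ to each coordinate of every pattern. By condition 1,

$$u:=\mathbb E_q\,\#\{d:f(q,d)\ne\sigma(f^*(q,d))\}\le K\epsilon/p<\zeta K\Delta/4.$$

*Production fixes the labels.* Each true grade has expected count at least $\zeta K$, and exposures lie in $[0,1]$. Therefore

$$|\bar\omega_{\sigma(g)}(f)-\bar\omega_g(f^*)|\le\frac{u}{\zeta K-u}\le\frac\Delta3.$$

So $\bar\omega_{\sigma(g)}(f)$ is increasing in $g$, and Assumption 3.2 forces $\sigma$ to be the identity.

*Regret.* We now have $|U_f(\pi)-U_{f^*}(\pi)|\le K\epsilon/p$ for every policy and survivor. Let $\pi^*$ be optimal for $f^*$. If it is certified, its largest regret over survivors is at most $2K\epsilon/p$, and so is that of the output. Otherwise, some survivor prefers $\pi_0$ to $\pi^*$. Then $\pi_0$ has regret at most $2K\epsilon/p$, and the output is no worse. ∎

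### A.6 Proof of Theorem 4.6

We have $|\tilde\phi|\le2$, so each factor is positive. For $f=f^*$, the mean of $\tilde\phi$ is zero under any relevance-driven kernel, as in Appendix A.1. Contamination raises it by at most $4\kappa$. Thus $M_N(f^*)$ is a supermartingale, and safety follows.

For the rate, take $f'=f^*$ and $W\in B_N$. The actual click distribution is within $\kappa'=\kappa+1/N$ of $W(\cdot\mid r)$. Define

$$Q=\mathbb E\sum_c\frac{(A-B)^2}{A+B}.$$

Suppose first that clicks follow $W$. Since $B=\mathbb E[A\mid f(x)]$, conditional Jensen's inequality gives

$$\mathbb E\tilde\phi=\mathbb E\sum_c(A-B)\phi=Q,\qquad \mathbb E\tilde\phi^2\le2\,\mathbb E\sum_c(A+B)\phi^2=2Q.$$

Under the actual distribution, given the past, the mean is thus at least $Q-4\kappa'$ and the second moment is at most $2Q+4\kappa'$. Put $z=(\tilde\phi-4\kappa)/16$. Since $|z|\le3/8$, we have $(1+z)^{-1}\le1-z+2z^2$. Consequently,

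$$\mathbb E[(1+z)^{-1}\mid\text{past}]\le1-Q/32+\kappa'.$$

Also, $\sum_c(\sqrt W-\sqrt{W^*})^2\le2/N$, so

$$Q\ge\mathbb E\sum_c(\sqrt A-\sqrt B)^2\ge H_f/2-2/N.$$

Multiply over sessions and apply Jensen's inequality over $B_N$:

$$\mathbb E[1/M_N(f)]\le|\mathcal F|\exp\big(\ell_N+\tfrac{17}{16}+N\kappa-NH_f/64\big).$$

If $H_f>64(\varepsilon_N+\kappa)$, Markov's inequality bounds the survival probability of $f$ by $\delta/|\mathcal F|$. A union bound gives the modified Theorem 4.2. Appendix A.5 uses only safety and this bound on $H_f$. ∎

## B Appendix: Proofs for Anchored Stein Ranking

### B.1 Four lemmas

The matrix $X$ has density $p(X)\propto e^{-\|X\|_F^2/2}h(X\theta_0)$. Thus $\xi_k=-\nabla_{X_k}\log p$. Since $\log h$ is concave, $p$ is 1-strongly log-concave.

We use two classical facts. Orthogonal projections preserve 1-strong log-concavity [Brascamp and Lieb, 1976]. Every 1-strongly log-concave distribution satisfies the logarithmic Sobolev inequality

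$$\operatorname{Ent}(F^2)\le2\,\mathbb E\|\nabla F\|^2\tag{7}$$

for weakly differentiable $F\in L^2$, where $\operatorname{Ent}(w)=\mathbb E[w\log w]-\mathbb Ew\log\mathbb Ew$ [Bakry et al., 2014].

**Lemma B.1.** *For every kernel, field and anchor, $\mathbb E\,T(\psi,v)=\mu(\psi,v)\theta^*$ for a scalar $\mu(\psi,v)$.*

*Proof.* Let $u\perp\theta^*$. Moving $X_k$ along $u$ leaves $W(c\mid Z)$ unchanged. Integration by parts along these lines gives, for each fixed $c$,

$$\mathbb E[W(c\mid Z)\psi_k(c,S)\langle\xi_k,u\rangle]=\mathbb E[W(c\mid Z)\partial_k\psi_k(c,S)]\,\langle v,u\rangle.$$

Boundary terms vanish by Gaussian decay, and no smoothness of $W$ is needed. Summing over $c$ and $k$ gives $\langle\mathbb ET,u\rangle=0$. ∎

**Lemma B.2.** *For every adaptive user, with probability at least $1-\delta/2$, every index that qualifies in a given stage satisfies $\operatorname{dist}(\bar T_j,\mathbb R\theta^*)\le r_j$.*

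*Proof.* Condition on the history before the stage. Let $\mathcal V=\operatorname{span}\{\theta_0,v,\theta^*\}$ and $\delta_j=\delta/(12j^2)$.

Given the past, $c_t$, and the projections of the current rows onto $\mathcal V$, their projections onto $\mathcal V^\perp$ are independent standard Gaussians. The projection of $T_t$ onto $\mathcal V^\perp$ is then a centered isotropic Gaussian with coordinate variance $\|\psi^j(c_t,S_t)\|^2$. Let $Y$ be the sum of these projections and $V$ the sum of these variances.

For each $w\in\mathcal V^\perp$, we have $\mathbb E\exp(\langle w,Y\rangle-\|w\|^2V/2)=1$. We use the method of mixtures [de la Peña et al., 2004] and average over Gaussian $w$ with coordinate variance $1/N'$. Markov's inequality gives, with probability at least $1-\delta_j$,

$$\|Y\|^2\le(N'+V)\big(m\log(1+V/N')+2\log(1/\delta_j)\big).$$

For a qualifying index, $V\le N'$, so $\|Y\|^2\le N'(2m+4\log(1/\delta_j))$.

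It remains to treat $\mathcal V\cap(\theta^*)^\perp$, which has dimension at most two. Since $|\partial_k\log h|\le\lambda K$, every unit vector $u$ satisfies

$$|\langle T,u\rangle|\le L_j(\|Xu\|+\lambda K^2+1).\tag{8}$$

Reordering rows preserves $\|Xu\|$, so $\|Xu\|^2$ is $\chi^2_n$-distributed. By Lemma B.1, for $u\perp\theta^*$ the variables $\langle T_t,u\rangle$ are martingale differences. By Eq. (8), they are conditionally $\sigma_j$-sub-Gaussian for a sufficiently large absolute constant $C_0$. For each of the at most two basis vectors, their squared sum is at most $2N'\sigma_j^2\log(2/\delta_j)$, except with probability $\delta_j$.

Adding the squared components gives the stated radius. The total failure probability is at most $\sum_j3\delta_j<\delta/2$. ∎

**Lemma B.3.** *Let the user be stationary and $v\in\{\theta_0,\theta^*\}$. If $\langle\mathbb ET(\psi,v),v\rangle^2\le A\,\mathbb E\|\psi(c,S)\|^2$ for all smooth compactly supported $\psi$, then $I(c;S)\le A/2$. Moreover, $I(c;Z)>0$ implies $I(c;S)>0$.*

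*Proof.* Write $w(c\mid s)=\Pr(c\mid S=s)$, and let $p_S$ be the density of $S$. It is smooth, positive and 1-strongly log-concave.

For $v=\theta^*$, we have $w=W^*$. For $v=\theta_0$, the distribution of $c$ given all production scores is

$$w(c\mid S)=\mathbb E_\Gamma\,W^*\big(c\mid\rho S+\sqrt{1-\rho^2}\,\Gamma\big),\qquad\Gamma\sim\mathcal N(0,I_K),\tag{9}$$

and $\langle\xi_k,\theta_0\rangle$ is a function of those scores. In both cases $c$ is independent of $\langle\xi_k,v\rangle$ given $S$. Also, $\mathbb E[\langle\xi_k,v\rangle\mid S]=-\partial_k\log p_S(S)$. Therefore

$$\langle\mathbb ET,v\rangle=-\sum_c\int w(c\mid s)\operatorname{div}\big(\psi(c,s)p_S(s)\big)\,ds.$$

By the hypothesis and the Riesz representation theorem, this equals $\mathbb E\langle\psi(c,S),\chi(c,S)\rangle$ for a field $\chi$ with $\mathbb E\|\chi\|^2\le A$. The products $\psi p_S$ range over all test fields, so $\nabla w=w\chi$ in the weak sense.

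Thus $\|\nabla\sqrt{w+\epsilon}\|^2\le w\|\chi\|^2/4$ for every $\epsilon>0$. Apply Eq. (7), let $\epsilon\to0$, and sum over $c$:

$$I(c;S)=\sum_c\operatorname{Ent}(w(c\mid S))\le A/2.$$

Finally, the operator in Eq. (9) multiplies Hermite components of degree $i$ by $\rho^i\ne0$. It maps nonconstant functions to nonconstant functions. Since $p_S$ is positive everywhere, $I(c;Z)>0$ implies $I(c;S)>0$. ∎

**Lemma B.4.** *The utility of sorting by a unit vector $\theta$ is a nondecreasing, $n^2$-Lipschitz function of $\langle\theta,\theta^*\rangle$. Sorting by $\theta_0$ is at least as good as production.*

*Proof.* Put $\omega_k=0$ for $k>K$. A document with score $s$ receives expected weight

$$\Omega(s)=\mathbb E\,\omega_{1+\operatorname{Bin}(n-1,\,\Pr(\mathcal N(0,1)>s))},$$

and $0\le\Omega'\le n/\sqrt{2\pi}$. The utility is $n\,\mathbb E[R(Y_1)\Omega(Y_2)]$ for standard Gaussians with correlation $\langle\theta,\theta^*\rangle$.

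For smooth $R$, Gaussian interpolation shows that its derivative in the correlation is $n\,\mathbb E[R'(Y_1)\Omega'(Y_2)]$. This lies in $[0,n^2]$, since $\mathbb ER'(Y_1)\le1/\sqrt{2\pi}$. General $R$ follows by approximation.

Because $\rho>0$, expected relevance is nondecreasing in the production score. Sorting is therefore optimal among policies that use only those scores, including production. ∎

### B.2 Proof of Theorem 5.1

*Safety.* On the event of Lemma B.2 for the second stage, $\tilde\theta$ is within angle $a$ of $\theta^*$ or $-\theta^*$. Suppose that the algorithm accepts it, and let $b=\angle(\tilde\theta,\theta_0)$. The second case would give $\angle(-\theta^*,\theta_0)\le a+b\le\pi/2$, contradicting $\rho>0$. Hence

$$\angle(\tilde\theta,\theta^*)\le a\le b-a\le\angle(\theta_0,\theta^*).$$

If the algorithm does not accept it, then $\hat\theta=\theta_0$. Lemma B.4 proves part 1 in both cases.

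*First stage.* Now fix a stationary user with $I>0$. The joint distribution of $(X\theta_0,X\theta^*,c)$ does not depend on $m$. All indices and constants below can therefore be chosen independently of $m$.

By Lemma B.3, rescaling and $C^1$ approximation, some index $j_1$ satisfies $\mu(\psi^{j_1},\theta_0)\ne0$ and $\mathbb E\|\psi^{j_1}\|^2\le1/2$. Suppose that $N\ge C\log(1/\delta)$. By Hoeffding's inequality and Eq. (8), with probability at least $1-\delta/2$ this index qualifies and $\|\bar T_{j_1}\|\ge|\mu(\psi^{j_1},\theta_0)|/2$.

The returned angle then has squared sine at most $C(m+\log(1/\delta))/N$. On the event of Lemma B.2, the sign is correct once this sine is below $\rho$. Thus the new anchor lies in any prescribed neighborhood of $\theta^*$ when $N\ge C(m+\log(1/\delta))$, for a suitable $C$.

*Second stage.* For $v=\theta^*$, the hypothesis of Lemma B.3 fails with $A=I$. After rescaling and approximation, some index $j_2$ therefore satisfies

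$$\mu(\psi^{j_2},v)^2>I/4,\qquad\mathbb E\|\psi^{j_2}(c,S)\|^2<1/2\tag{10}$$

at $v=\theta^*$. The field and its divergence are bounded and Lipschitz, and $\mathbb E\|S-Z\|^2\le n\|v-\theta^*\|^2$. By Cauchy–Schwarz, both quantities in Eq. (10) change by at most $C\|v-\theta^*\|$ when the anchor moves to $v$. So Eq. (10) holds in a neighborhood of $\theta^*$ whose radius is independent of $m$. We prescribe this neighborhood in the first stage.

As before, with probability at least $1-\delta/2$ the index $j_2$ qualifies and $\|\bar T_{j_2}\|\ge\sqrt I/4$. The selected angle satisfies

$$\sin^2a\le\frac{16r_{j_2}^2}{I}\le\frac{64\,(m+C\log(1/\delta))}{NI}.$$

Increase the required $N/(m+\log(1/\delta))$ until $2a<\pi/2-\angle(\theta_0,\theta^*)$. On the event of Lemma B.2, $\tilde\theta$ is then within $a$ of $\theta^*$, and $b\le\pi/2-a$. Either it is accepted, or $b<2a$ and $\theta_0$ is within $3a$ of $\theta^*$. In both cases,

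$$1-\langle\hat\theta,\theta^*\rangle\le1-\cos3a\le9\sin^2a.$$

The four failure probabilities sum to at most $2\delta$. Lemma B.4 gives the regret bound. ∎

### B.3 Proof of Theorem 5.2

Consider $\theta=\theta_0/2+(\sqrt3/2)u$, where $u$ is a unit vector orthogonal to $\theta_0$. All these parameters give the same $I$. Given the production scores, $Z_1$ is Gaussian with variance $3/4$. For any Gaussian $Y$ with variance $\sigma^2$, direct calculation gives $\operatorname{Var}\sin Y\ge(1-e^{-\sigma^2})^2/2$. By Pinsker's inequality,

$$I\ge2\tau^2\operatorname{Var}\sin Z_1\ge\tau^2/4.$$

Two such parameters differ orthogonally to $\theta_0$, so $\mathbb E\langle X_1,\theta-\theta'\rangle^2=\|\theta-\theta'\|^2$. By Eq. (6), their KL divergence per session is at most $22I\|\theta-\theta'\|^2$.

For every $\epsilon$ below an absolute constant, a volume argument on a spherical cap gives at least $e^m$ such parameters with pairwise distances in $[\epsilon,C_1\epsilon]$, where $C_1$ is absolute. Take $\epsilon^2$ to be a sufficiently small multiple of $\min\{1,m/(NI)\}$. By Fano's inequality, for one of these parameters $\|\hat\theta-\theta\|\ge\epsilon/2$ with probability at least $1/2$. The result follows from $1-\langle\hat\theta,\theta\rangle=\|\hat\theta-\theta\|^2/2$. ∎
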